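# A Lossless Double Residual Compression Algorithm with Optimal Communication for Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed stochastic gradient descent is often accelerated by compressing the messages between the master and the workers. Convergence theorems show that the compressed method finds a stationary point, but not that it learns the same model. We propose LORE, a LOssless REsidual compression algorithm for SGD with Gaussian noise. For smooth nonconvex losses on heterogeneous data, its iterates have exactly the same joint distribution as the uncompressed iterates.

When the Gaussian noise dominates and the step size $\gamma$ is tuned, each of the $n$ workers receives $O(\gamma L)$ and sends $O(\gamma L/n^{1/3})$ bits per coordinate per iteration, where $L$ is the smoothness constant. In high dimension, both rates are optimal among all protocols, even those that only approximate the final model. The noise is essential: without it, approximating $K$ iterations takes $\Omega(\gamma LK)$ bits per coordinate per iteration. Finally, we obtain high-accuracy distributed sampling with communication nearly linear in the dimension.

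## 1 Introduction

In data-parallel learning, worker $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1n\sum_{i=1}^nf_i$. We study the iteration
$$x^{k+1}=x^k-\gamma\Big(\frac1n\sum_{i=1}^ng_i^k+\xi^k\Big),\qquad \xi^k\sim\mathcal N\Big(0,\frac{\sigma^2}{d}I\Big),\qquad 0\le k<K.\tag{1}$$
Here $g_i^k$ is a stochastic gradient of $f_i$ at $x^k$, and the $\xi^k$ are independent. Such noise is added in Langevin learning (Welling and Teh, 2011) and in private training (Abadi et al., 2016).

On a parameter server, every iteration moves $d$ numbers in each direction on each link. DORE (Liu et al., 2020) reduces this to a few bits per coordinate by compressing a gradient residual on the uplink and a model residual on the downlink. Its experiments show training and test losses close to those of uncompressed SGD. Its nonconvex theory bounds only the gradient norm, and two points with small gradients can be very different models.

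We therefore ask how many bits are needed to obtain the model that uncompressed training would have produced. Our contributions are the following.

- We design LORE, which reproduces the law of the whole trajectory (1) exactly. With exact local gradients and the tuned step size, its communication grows like $d\sqrt K$ instead of $dK$, up to a dimension-free overhead.
- We prove matching lower bounds for arbitrary interactive protocols in high dimension. At the tuned step size, they hold even if only the final model is wanted, and only approximately.
- We show that no fixed number of bits per coordinate per iteration suffices without the noise.
- We simulate the continuous Langevin diffusion with finitely many bits. This gives high-accuracy sampling with $\tilde O(d\kappa)$ bits per link, where $\kappa$ is the condition number.

## 2 Background

**Bidirectional compression.** DIANA (Mishchenko et al., 2019) introduced the compression of gradient differences, and MARINA (Gorbunov et al., 2021) improved the nonconvex uplink cost. DoubleSqueeze (Tang et al., 2019) and DORE compress both directions. Better convergence rates were obtained by EF21-P (Gruntkowska et al., 2023), 2Direction (Tyurin and Richtárik, 2023) and BiCoLoR (Condat et al., 2026). All of these methods change the law of the iterates.

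**Compression with a prescribed error distribution.** With shared randomness, a sample can be communicated at roughly its relative entropy (Harsha et al., 2010; Li and El Gamal, 2018). Flamich and Gündüz (2026) survey this subject. Hegazy et al. (2024) use quantizers with exactly Gaussian error for federated privacy and Langevin dynamics, and Liu et al. (2024) compress privacy mechanisms exactly. Isik et al. (2024) and Egger et al. (2025) use approximate sampling with side information, the latter in both directions.

Our compressor borrows slice sampling (Neal, 2003), coordinate blocks (Havasi et al., 2019) and Gaussian increments (Theis et al., 2022). We add a sign-flipping step that makes its expected running time linear.

**Distributed sampling.** Compressed Langevin methods (Vono et al., 2022; Karagulyan and Richtárik, 2023) have costs polynomial in the inverse accuracy. Distributing the high-accuracy sampler of Altschuler and Chewi (2024) takes $\tilde O(d^{3/2}\kappa)$ numbers per link. Our sampler combines rejection sampling of diffusion paths (Beskos and Roberts, 2005) with the joint rejection sampling of Barak et al. (2010).

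**Lower bounds.** Tyurin (2025) bounds the downlink cost of finding a stationary point, for zero-respecting methods with random sparsifiers. Our bounds concern a different task and allow arbitrary messages. They use a planted variant of lopsided set disjointness (Miltersen et al., 1998; Pătraşcu, 2011), together with the entropy power inequality as in Gaussian multiterminal coding (Oohama, 1998).

**Contributions of LORE.** The closest works are DORE, whose residual states we reuse, and Hegazy et al. (2024), who already let compression error play the role of injected noise. What is new here is the optimal cost of reproducing an entire interactive training run, in both directions at once.

## 3 Lossless Residual Compression SGD

In a *protocol*, the workers exchange bits with the master, and all nodes have shared and private random coins. The history of a link determines who speaks next and when the link closes, so timing carries no information. Local arithmetic is exact. We write $U_i$ and $D_i$ for the expected numbers of bits that worker $i$ sends and receives.

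**Definition 1.** A protocol is *lossless* if all nodes end with the same sequence $(x^0,\dots,x^K)$, and this sequence has the law given by (1).

Logarithms are base 2. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants. In place of the usual variance assumption on the compressor, we use the following operator.

**Lemma 1.** *For every $s>0$, there is a prefix-free code with shared randomness whose decoded output on any input $v\in\mathbb R^d$ is $Q_s(v)\sim\mathcal N(v,s^2I)$. Its expected length is*
$$\lesssim 1+d\log\Big(1+\frac{\|v\|^2}{ds^2}\Big)\lesssim1+\frac{\|v\|^2}{s^2}.$$
*Encoding and decoding take $O(d)$ arithmetic operations and random draws in expectation.*

We call $\|v\|^2/s^2$ the *energy* of a call. Every call uses fresh coins.

### 3.1 The Proposed LORE

A first attempt is to use $Q_s$ in both directions at every iteration, giving each direction half of the noise variance. The master must then encode the fresh uplink noise. That noise has energy of order $d$ per iteration, however slowly the model moves.

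LORE instead works in epochs of $T$ iterations. It splits each gradient into an anchor, which is fixed during the epoch, and a small correction. Only the anchors are re-encoded.

**Algorithm 1: LORE**

**Input:** $x^0,\gamma,T,\alpha$, and the variances $s_1^2=\frac{n\sigma^2}{4dT}$, $s_2^2=\frac{\sigma^2}{4dT}$, $s_3^2=\frac{n\sigma^2}{2d}$.

1. Worker $i$ sends $h_i^0=Q_{s_2}(g_i^0)$. The master sets $h^0=\frac1n\sum_ih_i^0$. All nodes set $p^{-1}=0$.
2. **For** each epoch $t=0,\dots,\lceil K/T\rceil-1$, run lines 3–7.
3. Worker $i$ sets $a_i^t=g_i^{tT}$, sends $\hat\Delta_i^t=Q_{s_1}(a_i^t-h_i^t)$, and sets $h_i^{t+1}=h_i^t+\alpha\hat\Delta_i^t$.
4. The master sets $\hat\Delta^t=\frac1n\sum_i\hat\Delta_i^t$, $\hat a^t=h^t+\hat\Delta^t$ and $h^{t+1}=h^t+\alpha\hat\Delta^t$.
5. The master broadcasts $\hat q^t=Q_{s_2}(\hat a^t-p^{t-1})$. All nodes set $p^t=p^{t-1}+\hat q^t$.
6. All nodes draw shared vectors $b^{tT},\dots,b^{tT+T-1}\sim\mathcal N(0,\frac{\sigma^2}{2d}I)$, with average $\bar b^t$.
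7. **For** $tT\le k<\min\{tT+T,K\}$, run lines 8–10.
8. Worker $i$ sends $\hat r_i^k=Q_{s_3}(g_i^k-a_i^t)$. For $k=tT$ the input is zero, so $\hat r_i^k$ is drawn from the shared coins without a message.
9. The master relays the $n$ codewords to all workers.
10. All nodes set $x^{k+1}=x^k-\gamma\big(p^t+b^k-\bar b^t+\frac1n\sum_i\hat r_i^k\big)$.

The key steps are as follows.

- **[lines 3–5]:** The anchors pass through two residual compressions, as in DORE. The resulting error is constant during the epoch.
- **[line 6]:** The shared vectors $b^k-\bar b^t$ are negatively correlated. They complete the constant error to white noise at no communication cost.
- **[lines 8–9]:** The corrections have so little energy that all $n$ codewords can be relayed.

### 3.2 Discussion

**What is preserved.** Every property of the law of (1) carries over, including test loss, escape from saddle points, and differential privacy of the released iterates. Privacy of the messages against a party that knows the shared coins does not follow.

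**Other updates.** The bracket in line 10 equals the average gradient plus white Gaussian noise. The scheme therefore stays lossless if this vector is fed to momentum, Adam or a proximal step. Our cost analysis is for (1).

**Computation.** LORE needs no additional gradient evaluations. Decoding the relayed corrections costs each node $O(nd)$ operations per iteration.

## 4 Communication Analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(x^0)-\inf f\le F$, and $\gamma\le1/L$.

**Assumption 2.** Minibatches are independent across workers and iterations. Moreover, $\mathbb E[g_i^k\mid x^k]=\nabla f_i(x^k)$, $\mathbb E[\|g_i^k-\nabla f_i(x^k)\|^2\mid x^k]\le\zeta^2$, and $\mathbb E\|g_i^0\|^2\le G^2$.

We assume neither convexity nor similarity of the local losses, and the minibatch noise need not be Gaussian. Define
$$\tau=\gamma LK,\qquad \gamma_*=\sqrt{\frac{F}{LK\sigma^2}},\qquad \rho=\gamma L+\Big(\frac{\gamma L^2F}{K\sigma^2}\Big)^{1/3}+\frac{\zeta^2}{\sigma^2}.$$
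The step size $\gamma_*$ is the usual tuned choice for nonconvex SGD with variance $\sigma^2$.

### 4.1 The upper bound

**Theorem 1.** *Under Assumptions 1–2, let $T=\max\{1,\lfloor1/\rho\rfloor\}$ and $\alpha=\min\{1,T\rho n^{-1/3}\}$. Then LORE is lossless, and for every worker*
$$D_i\lesssim dK\log(1+\rho)+nK+E_0,\qquad U_i\lesssim dK\log\Big(1+\frac{\rho}{n^{1/3}}\Big)+K+E_0,$$
*where $E_0=d\log(2+TG^2/\sigma^2)$ is a start-up cost.*

At $\gamma=\gamma_*$ we have $\rho=2\gamma L+\zeta^2/\sigma^2$, which gives the following.

**Corollary 1.** *If $\gamma=\gamma_*$ and $\zeta^2\le\gamma L\sigma^2$, then $\tau=\sqrt{KLF}/\sigma$ and*
$$D_i\lesssim d\tau+nK+E_0,\qquad U_i\lesssim d\tau/n^{1/3}+K+E_0.$$

**Remark 1.** Minibatch noise larger than the Gaussian noise costs only $O(\log(1+\zeta^2/\sigma^2))$ additional bits per coordinate per iteration.

### 4.2 The lower bounds

In the lower bounds, $\zeta=0$, each worker knows its loss completely, and computation is free. A protocol must work on every instance satisfying Assumption 1.

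**Theorem 2.** *Let $n\ge2$, $\gamma\le\gamma_*$, $\tau\ge Cn^{2/3}$ and $d\ge Cn^2K$. For every lossless protocol, each of the following holds on some instance:*
$$\frac1n\sum_iD_i\ge c\,dK\log(1+\rho),\qquad \frac1n\sum_iU_i\ge c\,dK\log\Big(1+\frac{\rho}{n^{1/3}}\Big).$$

**Remark 2.** The hard instances satisfy $G^2\le LF$. For such instances, the hypotheses give $nK\le d$ and $E_0\lesssim d\log(K\rho)\lesssim dK\log(1+\rho n^{-1/3})$. Theorems 1 and 2 therefore match up to absolute constants.

One might hope to save communication by asking only for the last iterate.

**Definition 2.** A protocol is *faithful* if, on every instance, the master's output $\hat x$ can be coupled with $x^K$ so that $\|\hat x-x^K\|\le\frac13\sqrt{F/L}$ with probability at least $0.9$.

**Theorem 3.** *In the setting of Theorem 2, let $\gamma=\gamma_*$. For every faithful protocol, some instance has*
$$\frac1n\sum_iU_i\ge c\,d\tau/n^{1/3}.$$
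*If $U_i\le2^{cd}$ for all workers and instances, then some instance also has $\frac1n\sum_iD_i\ge c\,d\tau$.*

**Remark 3.** At the tuned step size, a rough copy of the final model thus costs as much as an exact copy of the whole run. Local steps, personalized messages and partial participation do not help. By comparison, MARINA attains the gradient-norm guarantee of (1) with $O(d+d\tau/\sqrt n)$ real numbers per uplink. Reproducing the model is therefore polynomially harder in $n$ than finding a stationary point, up to the cost of encoding a real number.

### 4.3 The noiseless case

**Theorem 4.** *Let $\sigma=\zeta=0$, $n=2$, $d\ge4$ and $\tau\ge C\log(2K)$. Every faithful protocol communicates at least $c\,dK\tau$ bits in expectation on some instance.*

Without noise, the required precision grows with the length of training. In particular, bounded variance alone cannot replace the Gaussian noise in Theorem 1.

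| Goal | Method | Uplink per worker | Downlink per worker |
|---|---|---|---|
| Small gradient | DORE, fixed quantizer | $O(dK)$ | $O(dK)$ |
| Exact law of the trajectory | LORE | $O(d\tau/n^{1/3})$ | $O(d\tau)$ |
| Approximate final model | Any protocol | $\Omega(d\tau/n^{1/3})$ | $\Omega(d\tau)$ |

*Table 1: Total bits in the setting of Theorem 3 with $G^2\le LF$, where $\tau=\sqrt{KLF}/\sigma$.*

### 4.4 The continuous-time case

The overhead per iteration in Theorem 1 can be removed at the price of a small error. Consider
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t,\qquad0\le t\le\mathcal T,\tag{2}$$
where $X_0$ has a public distribution and $\mathcal T\ge1/L$.

**Theorem 5.** *Suppose that each $\nabla f_i$ is $L$-Lipschitz, $\mathbb Ef(X_0)-\inf f\le F$, and $\mathbb E\|\nabla f_i(X_0)\|^2\le G^2$. Put $Z=dL\mathcal T+F$. For $\delta\in(0,\frac12)$, the nodes can generate a common path within total variation $\delta$ of (2), with*
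$$U_i+D_i\lesssim Z\log^2\frac{nZ(1+G^2/L)}{\delta}.$$

**Corollary 2.** *Suppose also that $\pi\propto e^{-f}$ satisfies a log-Sobolev inequality with constant $\mu\le L$. Let $\kappa=L/\mu$ and $H_0=\mathrm{KL}(\mathrm{law}(X_0)\|\pi)$. A sample within total variation $2\delta$ of $\pi$ costs $\tilde O(d\kappa+F)$ bits per link. The notation hides factors polylogarithmic in $n,d,\kappa,F,G^2/L,H_0$ and $1/\delta$.*

**Remark 4.** If $f$ is $\mu$-strongly convex with minimizer $x^*$, take $X_0\sim\mathcal N(x^0,I/L)$ with $\|x^0-x^*\|^2\le d/L$. Then one can take $F=d$, and $H_0\lesssim d\log(2\kappa)$. High-accuracy sampling thus costs no more communication than gradient descent, up to logarithms. Theorem 5 does not bound local computation.

## 5 Conclusion

With Gaussian noise in the updates, double residual compression can preserve training exactly while using a vanishing number of bits per coordinate per iteration. We determined the optimal uplink and downlink costs in high dimension. We have not determined the optimal dependence on $\zeta$, the optimal cost for $\gamma\gg\gamma_*$, or the cost of the final model alone for $\gamma\ll\gamma_*$. The constants are not optimized, and we report no experiments.

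## A Supplementary materials

### A.1 Proof of Lemma 1

By scaling, let $s=1$. Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. Flags tell the receiver which case below applies.

**Case $\|v\|\le1$.** If $v=0$, output a shared Gaussian vector. Otherwise, put $a=\|v\|$ and $e=v/a$. We have
$$\varphi(u-a)=\int\omega(\theta)\,\frac{\varphi(u)\mathbf 1[u\ge\theta]}{\bar\Phi(\theta)}\,d\theta,\qquad\omega(\theta)=ae^{a\theta-a^2/2}\,\bar\Phi(\theta).$$
Here $\omega$ is the density of $a+\mathcal N(0,1)-\mathrm{Exp}(1)/a$. The sender privately draws $\theta\sim\omega$. It remains to convey a standard Gaussian vector $Y$ conditioned on $\langle e,Y\rangle\ge\theta$.

If $\theta\le1$, the sender transmits the index of the first shared Gaussian vector satisfying this condition.

If $\theta>1$, let $R=\lceil2\theta\rceil$. A trial takes $R$ shared Gaussian vectors $z_r$ and sets
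$$u_r=|\langle e,z_r\rangle|,\qquad Y=R^{-1/2}\sum_r\operatorname{sign}(\langle e,z_r\rangle)z_r,\qquad u=\langle e,Y\rangle=R^{-1/2}\sum_ru_r.$$
The trial is accepted if $u\ge\theta$ and $u_r-u/\sqrt R\ge-\theta/\sqrt R$ for all $r$. The sender transmits $R$, the index of the first accepted trial, and its signs.

The acceptance region lies in the positive orthant, where $(u_r)$ has density $2^R\varphi^{\otimes R}$. Under $\varphi^{\otimes R}$, the variable $u$ is standard normal and independent of the deviations $u_r-u/\sqrt R$. Hence the accepted $u$ has the required conditional law. The component of $Y$ orthogonal to $e$ is standard Gaussian and independent of all the $\langle e,z_r\rangle$. So $Y$ also has the required law.

The acceptance probability is $2^R\bar\Phi(\theta)p(\theta)$, where $p(\theta)$ is the Gaussian probability of the condition on the deviations. Since $p(\theta)\ge1-R\bar\Phi(\theta/\sqrt R)\to1$, and $p$ is bounded below on bounded subsets of $[1,\infty)$, we have $\inf_{\theta\ge1}p(\theta)>0$. The expected number of vectors examined is therefore at most
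$$\frac1{\bar\Phi(1)}+C\int_1^\infty(2\theta+1)\exp(\theta)\,4^{-\theta}\,d\theta\le C'.$$
Even with unary codes, the expected length is $O(1)$. The expected time is linear in the dimension.

**Case $1<\|v\|^2\le d$.** Send $m=\lceil\|v\|^2\rceil$, and split $v$ into $m$ blocks $v_j$ of size at most $2d/m$. Send $R_j=\max\{1,\lceil\|v_j\|^2\rceil\}$ in unary. Apply the first case $R_j$ times to $v_j/\sqrt{R_j}$, sum the outputs, and divide by $\sqrt{R_j}$. The result has law $\mathcal N(v_j,I)$. Since $\sum_jR_j\le2m$, the expected length is $O(m)$ and the expected time is $O(d)$.

**Case $\|v\|^2>d$.** Send the nearest integer vector using Elias codes. By concavity, this takes $O(d\log(1+\|v\|^2/d))$ bits. The remainder has squared norm at most $d/4$ and is sent as above. ∎

### A.2 Proof of Theorem 1

**Exactness.** Condition on all minibatch choices, all $b^k$, and all earlier compressor calls. The error $Q_s(v)-v$ of the next call still has law $\mathcal N(0,s^2I)$. Thus the errors, the $b^k$ and the minibatch choices are mutually independent.

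Lines 3–5 give $p^t=\frac1n\sum_ia_i^t+\nu^t$, where $\nu^t$ is Gaussian with coordinate variance $s_1^2/n+s_2^2=\sigma^2/(2dT)$. Line 10 is therefore (1) with
$$\xi^k=\nu^t+b^k-\bar b^t+\frac1n\sum_i\big(\hat r_i^k-g_i^k+a_i^t\big).$$
These vectors are jointly Gaussian, centered, independent of the minibatch choices, and independent across epochs. Within an epoch,
$$\operatorname{Cov}(\xi^j,\xi^k)=\frac{\sigma^2}{2d}\Big(\frac1T+\mathbf 1[j=k]-\frac1T+\mathbf 1[j=k]\Big)I=\frac{\sigma^2}d\mathbf 1[j=k]\,I.$$
Hence LORE is lossless.

**Movement of the gradients.** Put $M=\lceil K/T\rceil$, $\theta=T\rho$ and $\bar\sigma^2=\sigma^2+\zeta^2$. Then $\theta\ge\frac12$ and $T\gamma L\le1$. If $T>1$, then also $\theta\le1$. For the analysis, extend the run to $MT$ iterations. The descent lemma gives
$$\sum_{k<MT}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2F}\gamma+MT\gamma L\bar\sigma^2.\tag{3}$$
For $tT\le k\le(t+1)T$, split $x^k-x^{tT}$ into its drift and martingale parts. This yields
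$$\mathbb E\|g_i^k-a_i^t\|^2\le V_t:=6\zeta^2+6\gamma^2L^2T\Big(\bar\sigma^2+\sum_{j=tT}^{tT+T-1}\mathbb E\|\nabla f(x^j)\|^2\Big).$$
By (3) and the inequality $\gamma L^2F/\sigma^2\le MT\rho^3$,
$$\frac T{\sigma^2}\sum_tV_t\lesssim MT\frac{\zeta^2}{\sigma^2}+M(T\gamma L)^2\frac{\bar\sigma^2}{\sigma^2}+\frac{T^2\gamma L^2F}{\sigma^2}\lesssim M\theta^3.\tag{4}$$

**Anchors on the uplink.** Line 1 costs $O(E_0)$ bits. Let $e^t=a_i^t-h_i^t$, and let $\epsilon^t$ be the compression error in line 3. Then
$$e^{t+1}=(1-\alpha)e^t-\alpha\epsilon^t+(a_i^{t+1}-a_i^t).$$
Since $\epsilon^t$ is independent of $e^t$, Young's inequality with parameter $\alpha$ gives
$$\mathbb E\|e^{t+1}\|^2\le(1-\alpha)\mathbb E\|e^t\|^2+2\alpha^2ds_1^2+\frac2\alpha V_t.$$
Sum over $t$, using (4), $\mathbb E\|e^0\|^2=ds_1^2/n$ and $\alpha n\ge\frac12$. We obtain
$$\sum_t\frac{\mathbb E\|e^t\|^2}{s_1^2}\lesssim d+dM\Big(\alpha+\frac{\theta^3}{\alpha^2n}\Big).$$
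By Lemma 1, Jensen's inequality and the choice of $\alpha$, line 3 costs $O(M+d+dM\log(1+\theta n^{-1/3}))$ bits.

**Anchors on the downlink.** The first broadcast costs $O(E_0)$ bits. For $t\ge1$,
$$\mathbb E\|\hat a^t-p^{t-1}\|^2\le2V_{t-1}+6ds_2^2.$$
By (4), the total energy is $O(dM\theta^3)$. The remaining broadcasts thus cost $O(dM\log(1+\theta))$ bits.

**Corrections.** These are sent only if $T>1$, in which case $\theta\le1$. The total energy of each worker is at most $T\sum_tV_t/s_3^2\lesssim dM/n$. Line 8 costs $O(K+dM/n)$ bits per worker, and line 9 costs $O(nK+dM)$ bits.

If $T=1$, then $M=K$ and $\theta=\rho$. If $T>1$, then $\rho\le\frac12$ and $M\le1+2K\rho$. In both cases, adding the costs proves the theorem. ∎

### A.3 Proof of Theorem 2

We first give an information lemma and a family of hard instances. The *view* of a node consists of its input, its coins (including the shared ones), and the histories of its links. For random inputs, $U_i$ and $D_i$ are also averaged over the inputs.

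**Lemma 2.**

*(a) If an event has probability at least $a$ under the joint law of $(X,Y)$, and at most $b$ under the product of the marginals, then $I(X;Y)\ge a\log(1/b)-1$.*

*(b) Suppose that the input of worker $i$ is independent of the other inputs. Then its view has at most $D_i$ bits of information about those inputs. The master's view $\Pi^*$ has at most $U_i$ bits of information about the input of worker $i$.*

*(c) Suppose that all inputs are independent, and that the first $m$ are i.i.d. centered Gaussian vectors $u_i$. Then $S=m^{-1/2}\sum_{i\le m}u_i$ satisfies $I(\Pi^*;S)\le\frac1m\sum_{i\le m}U_i$.*

*Proof.* Part (a) is the data processing inequality for the indicator of the event.

For (b), condition on all inputs and coins on the receiving side of link $i$. The possible received strings form a prefix-free set, so their entropy is at most their expected length.

For (c), fix the shared coins and the master's coins. The probability of a transcript factors over the workers, so the $u_i$ are independent given $\Pi^*$. The Shannon–Stam inequality (Dembo et al., 1991) states that
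$$h\Big(m^{-1/2}\sum_iX_i\Big)\ge\frac1m\sum_ih(X_i)$$
for independent vectors with finite second moments and differential entropies. It applies here because each conditional law has a bounded density with respect to a Gaussian. Hence $h(S\mid\Pi^*)\ge\frac1m\sum_ih(u_i\mid\Pi^*)$. Now use $h(S)=h(u_i)$ and (b). ∎

**Parameters.** Rescale $x$ and $f$ so that $L=1$ and $F=16\tau$. This preserves $\tau$ and $\rho$. Put $\nu=\gamma\sigma^2$. The condition $\gamma\le\gamma_*$ becomes $\nu\le16$, and $\rho\asymp\gamma/\nu^{1/3}$.

Call the first $n_s=\lceil n/2\rceil$ workers *sources* and the others *inspectors*. Fix $m\in\{1,n_s\}$ and a large absolute constant $A$. The constant $C$ in the theorems is chosen after $A$. Set
$$\ell=A^4\max\{(m\nu)^{1/3},\gamma\},\quad B=\frac{\ell}{A^5\sqrt m},\quad\lambda=\max\{4,\ell\},\quad R=B\lambda,\quad M=\Big\lfloor\frac\tau{4\ell}\Big\rfloor.$$
With $q=\gamma/(m\nu)^{1/3}$, direct substitution gives
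$$B\le\frac3A,\qquad R\le\frac{3\ell}A,\qquad\Gamma:=B\sqrt{\ell/\nu}=A\max\{1,q^{3/2}\},\qquad\sqrt{\nu\lambda}\le\frac RA.\tag{5}$$

**Instances.** Write $x=(z,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^p$ with $p=d-2$, and let $x^0=0$. The coordinate $z$ will act as a clock, $y$ will carry signals, and $w$ will be used in Section A.4.

Every loss contains the common part $\phi(z)+\psi(w)+\|y\|^2/(2\lambda)$. Here $\phi'=-1$ on $(-\infty,2\tau]$, and then $\phi'$ rises with slope $\frac14$ until it reaches $0$, where it stays. With $W=\sqrt F$ and $w_0=1/(80nA)$, we set
$$\psi'(w)=-\tfrac14\max\{0,\min\{w-w_0,\;2W+w_0-w\}\}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac18,\frac78]$. Let $\Theta(y)$ be $y$ times a fixed smooth radial cutoff, so that $\Theta(y)=y$ for $\|y\|\le1$ and $\Theta(y)=0$ for $\|y\|\ge2$. Its first two derivatives are bounded independently of $p$.

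Source $i$ holds independent vectors $u_{i,t}\sim\mathcal N(0,I/p)$ for $0\le t<M$. If $m=1$, all sources hold the same vectors. If $m=n_s$, their vectors are independent. In both cases, the vectors $S_t=\frac{\sqrt m}{n_s}\sum_iu_{i,t}$ are i.i.d. $\mathcal N(0,I/p)$. Write $S=(S_t)_t$. Source $i$ adds to its loss the term
$$-\frac n{n_s}\sqrt m\,B\sum_t\chi(z/\ell-t)\,\langle u_{i,t},\ell\,\Theta(y/\ell)\rangle,$$
omitting any $u_{i,t}$ of norm greater than $2$. This term has Hessian of norm $O(A^{-5})$ and magnitude at most $8\ell^2/A^5\le\tau$.

For Theorem 2, the inspectors add nothing. In Section A.4, where $\nu=16$, each inspector adds a term whose value, gradient norm and smoothness constant are at most $1/\ell$. Each of $\phi$ and $\psi$ can decrease by at most $F/4$ from its value at $0$. Thus every instance satisfies Assumption 1.

**Lemma 3.** *There is an event of probability at least $0.99$, depending only on the $u_{i,t}$ and the noise in (1), on which the following hold for all such inspector terms.*

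*(a) For all $k\le K$, we have $y^k=\sum_t\beta_t^kS_t+e^k$, where $\beta_t^0=0$ and*
$$\beta_t^{k+1}=(1-\gamma/\lambda)\beta_t^k+\gamma B\chi(z^k/\ell-t).$$
*Moreover, $\sum_t\beta_t^k\le R$, $\|e^k\|\le3R/A$ and $\|y^k\|\le2R\le\ell$.*

*(b) For each $t<M$, there are at least $\ell/(3\gamma)$ consecutive iterations $k\le K/3$ with $\chi(z^k/\ell-t)=1$.*

*Proof.* Define $\eta^0=0$ and $\eta^{k+1}=(1-\gamma/\lambda)\eta^k-\gamma\xi_y^k$. Each $\eta^k$ is an isotropic Gaussian with $\mathbb E\|\eta^k\|^2\le\nu\lambda$. The event requires that, for all indices,
$$\|u_{i,t}\|\le2,\qquad|\langle S_t,S_{t'}\rangle-\mathbf 1[t=t']|\le0.01,\qquad\|\eta^k\|\le2\sqrt{\nu\lambda},$$
and that all partial sums of $\gamma\xi_z^k$ and of $\gamma\xi_w^k$ have magnitude at most $\varepsilon_0=20\sqrt{\nu\tau/d}$.

The displayed conditions fail with probability at most $\mathrm{poly}(n,K)e^{-cd}$. By Kolmogorov's inequality, each condition on partial sums fails with probability at most $1/400$. Since $\ell^2\ge\gamma\nu^{1/3}$ and $d\ge CK$, we have $\varepsilon_0\le\ell/100$.

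We prove (a) by induction. While $\|y^k\|\le\ell$, the cutoff is inactive, and the stated recursion holds. The remainder $e^k$ is $\eta^k$ plus the accumulated force of the inspectors. When this force is present, $\lambda=\ell$ and $R\ge A$, so its contribution is at most $1\le R/A$. The bumps have disjoint supports, so $\sum_t\beta_t^k\le B\lambda=R$. Now (5) closes the induction.

For (b), the added terms change $\partial_zf$ by at most $\frac14$, by (a) and (5). As long as $z^k\le2\tau$, the sequence $\tilde z^k=z^k+\gamma\sum_{j<k}\xi_z^j$ therefore has increments in $[\frac34\gamma,\frac54\gamma]$. Since $|z^k-\tilde z^k|\le\ell/100$, we indeed have $z^k\le2\tau$ throughout.

At least $\lfloor0.4\ell/\gamma\rfloor\ge\ell/(3\gamma)$ consecutive values of $\tilde z^k/\ell$ lie in $[t+\frac14,t+\frac34]$. These iterations have $\chi(z^k/\ell-t)=1$ and $\gamma k\le\frac43M\ell\le\tau/3$. ∎

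*Proof of Theorem 2.* Consider the iterations with $\chi(z^k/\ell-t)=1$ and $\|y^k\|\le\ell$. On the event of Lemma 3, each of them reveals
$$\frac{y^{k+1}-y^k}\gamma+\frac{y^k}\lambda=BS_t-\xi_y^k.$$
Let $\hat S_t$ be the average of the first $\lceil\ell/(3\gamma)\rceil$ such observations, divided by $B$. Set $\hat S_t=0$ if there are too few.

Each iteration is selected before its noise is drawn. The selected noises, padded with fresh ones if necessary, are therefore i.i.d. Their average divided by $B$ is an isotropic Gaussian with mean square at most $3/\Gamma^2$. Hence $\|\hat S_t-S_t\|\le2/\Gamma$ with probability at least $0.9$.

A ball of radius $r$ has $\mathcal N(0,I/p)$-measure at most $(\sqrt e\,r)^p$. Lemma 2(a) gives $I(\hat S_t;S_t)\ge0.9p\log(\Gamma/4)-1$. Since the $S_t$ are independent, any view that determines the trajectory has at least
$$cMd\log\Gamma\asymp dK\min\{q,1\}\log\Gamma\asymp dK\log(1+\rho m^{-1/3})$$
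bits of information about $S$.

For the downlink, take $m=1$ and apply Lemma 2(b) to each of the $\lfloor n/2\rfloor$ inspectors. For the uplink, take $m=n_s$ and apply Lemma 2(c). In each case, some instance costs at least the average. ∎

### A.4 Proof of Theorem 3

We give each inspector a large codebook and make the final model depend on whether any signal occurs in it. The next lemma shows that deciding this requires information about every signal.

**Lemma 4.** *Let $S_0,\dots,S_{M-1}$ be i.i.d. with law $\mathsf P$. Suppose that the inputs of all workers except $i$ are generated from $S$ and independent randomness. Worker $i$ holds vectors $c_{t,j}$ for $t<M$ and $j\le N$.*

*Under $P_\emptyset$, these vectors are i.i.d. with law $\mathsf P$ and independent of the other inputs. Under $P_t$, the vector $c_{t,J}$ is replaced by $S_t$ for a uniform index $J$.*

*Suppose that the master computes a bit whose mean under each $P_t$ exceeds its mean under $P_\emptyset$ by at least $\frac12$. Let $\Pi$ consist of the shared coins, the history of link $i$, and this bit. If $U_i\le\sqrt N$ under $P_\emptyset$, then under $P_\emptyset$*
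$$D_i+1\ge I(\Pi;S)\ge M\big(\tfrac18\log N-3\big).$$

*Proof.* The first inequality follows from Lemma 2(b).

Fix $t$. Given the shared coins, the probability of a value $\pi$ of $\Pi$ factors as $\mathsf F_\pi(S)\mathsf G_\pi(c)$ for all inputs. With expectations under $P_\emptyset$, define
$$a(\pi,s)=\frac{\mathbb E[\mathsf F_\pi\mid S_t=s]}{\mathbb E\,\mathsf F_\pi},\qquad b(\pi,s)=\frac1N\sum_j\frac{\mathbb E[\mathsf G_\pi\mid c_{t,j}=s]}{\mathbb E\,\mathsf G_\pi}.$$
Thus $a$ is the posterior density of $S_t$, and $b$ is the average posterior density of the $c_{t,j}$, both with respect to $\mathsf P$.

Whenever $P_\emptyset(\pi)>0$, the factorization gives $P_t(\pi)=P_\emptyset(\pi)\int ab\,d\mathsf P$. Let $\mathcal B=\{(\pi,s):b(\pi,s)<\frac34\}$. The two laws of $\Pi$ have total variation distance at least $\frac12$, so
$$\frac12\le\mathbb E\Big(1-\int ab\,d\mathsf P\Big)_+\le\mathbb E\int a(1-b)_+\,d\mathsf P\le\frac14+P_\emptyset\big((\Pi,S_t)\in\mathcal B\big).$$

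On the other hand, convexity, the independence of the $c_{t,j}$, and Lemma 2(b) give
$$\mathbb E\int\big(b\log b-(b-1)\log e\big)\,d\mathsf P\le\frac1N\sum_jI(\Pi;c_{t,j})\le\frac{U_i}N.$$
The integrand is nonnegative and exceeds $1/21$ on $\mathcal B$. Hence $\mathcal B$ has probability at most $21/\sqrt N$ under the product of the marginals. Lemma 2(a) yields $I(\Pi;S_t)\ge\frac18\log N-3$. Summing over the independent $S_t$ finishes the proof. ∎

*Proof of Theorem 3.* Use the instances of Section A.3. Now $\nu=16$, $\lambda=\ell$, and $\varepsilon_0\le w_0$ because $d\ge Cn^2K$.

Let $N=\lceil e^{p/1600}\rceil$. Inspector $i$ holds vectors $c_{i,t,j}\sim\mathcal N(0,I/p)$ and forms the convex sets
$$\mathcal C_{i,t}=\{y:\langle c_{i,t,j},y\rangle\le R/10\text{ for all }j\le N\}.$$
Fix a smooth $H:[0,\infty)\to[0,1]$ with $H(0)=0$ and $H=1$ on $[1,\infty)$. The inspector adds the term
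$$-\frac{\tanh w}{A\ell}\sum_t\chi(z/\ell-t)\,H\big(\operatorname{dist}(y,\mathcal C_{i,t})^2\big).$$
The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. The value, gradient norm and smoothness constant of this term are therefore $O(1/(A\ell))$, as required in Section A.3.

**No planted vector.** Suppose that all codebooks are independent of everything else. Run (1) without the inspector terms. This path is independent of the codebooks. On the event of Lemma 3, each $\langle c_{i,t,j},y^k\rangle$ exceeds $R/10$ with conditional probability at most $e^{-p/800}$.

By a union bound, with overall probability at least $0.98$ this event holds and the path stays in every $\mathcal C_{i,t}$. The inspector terms then have zero gradient along the path, so it is also the true path. Since $\psi'=0$ on $[-w_0,w_0]$, we get $|w^K|\le w_0$.

**One planted vector.** Suppose that $c_{i,t,J}=S_t$, and work on the event of Lemma 3. Discard the first $\lceil\ell/(4\gamma)\rceil$ iterations in part (b) of that lemma. At least $\ell/(13\gamma)$ iterations remain. In each of them, $\beta_t^k\ge(1-e^{-1/4})R\ge0.22R$, and so
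$$\langle S_t,y^k\rangle\ge0.22R-0.01R-4R/A\ge R/5.$$
Since $R\ge A$, this implies $\operatorname{dist}(y^k,\mathcal C_{i,t})\ge1$.

Put $\tilde w^k=w^k+\gamma\sum_{j<k}\xi_w^j$, so that $|\tilde w^k-w^k|\le w_0$. This sequence is nondecreasing, because $\partial_wf\le0$ everywhere. While $\tilde w^k<3w_0$, each remaining iteration increases it by at least $\gamma/(2nA\ell)$. As $1/(26nA)>3w_0$, it reaches $3w_0$ by iteration $K/2$.

From then on, $\tilde w^k-2w_0$ grows by a factor of at least $1+\gamma/4$ per iteration until $w^k>W$. Since $\tau\ge Cn^{2/3}$,
$$(1+\gamma/4)^{K/2}w_0\ge e^{\tau/10}w_0>W.$$
Thus $w^k$ exceeds $W$ at some $k\le K$, and $w^K\ge W-2w_0$.

**Conclusion.** For a faithful protocol, the bit $\mathbf 1[\hat w>W/2]$ has mean at most $0.12$ in the first case and at least $0.89$ in the second. Lemma 4 therefore applies to every inspector with $U_i\le\sqrt N$, always with the same null distribution.

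With $m=1$, it gives $D_i\gtrsim Md\gtrsim d\tau$ for every inspector, which proves the downlink bound.

With $m=n_s$, there are two cases. If some inspector has $U_i>\sqrt N\ge nd\tau$, the uplink bound is immediate. Otherwise, Lemma 4 and Lemma 2(c) give $\frac1{n_s}\sum_{i\le n_s}U_i\gtrsim Md\gtrsim d\tau/n^{1/3}$. ∎

### A.5 Proof of Theorem 4

Normalize $L=1$ and $F=16\tau$ as before. Both losses contain $\phi(z)+\psi(w)$, now with $w_0=0$. Put
$$M=\lfloor K/4\rfloor,\qquad a=\gamma^2/A,\qquad\epsilon=e^{-\tau/20},\qquad r=a\epsilon,\qquad\chi_k(z)=\chi(z/\gamma-k+\tfrac12).$$
Let $\mathsf P$ be uniform on the unit sphere of $\mathbb R^p$. Worker 1 holds $S$ and adds
$$-\frac{2\gamma^2}A\sum_{t<M}\big(\chi_{2t}(z)-\chi_{2t+1}(z)\big)\langle S_t,\Theta(y/\gamma)\rangle.$$
Worker 2 holds the codebook, sets $\mathcal C_t=\{y:\langle c_{t,j},y\rangle\le a-r\text{ for all }j\}$, and adds
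$$-\frac{2r^2}A\tanh(w/r)\sum_{t<M}\chi_{2t+1}(z)\,H\big(\operatorname{dist}(y,\mathcal C_t)^2/r^2\big).$$
Both terms have magnitude and smoothness constant $O(1/A)$, so Assumption 1 holds. As long as $w=0$, the iterates are exactly $z^k=\gamma k$, $y^{2t}=0$ and $y^{2t+1}=aS_t$.

The cap $\{c:\langle c,S_t\rangle>1-\epsilon\}$ has measure at most $(2\epsilon)^{(p-1)/2}$. Choose
$$N=\Big\lfloor\frac{(2\epsilon)^{-(p-1)/2}}{100M}\Big\rfloor,$$
so that $\log N\gtrsim d\tau$. With probability at least $0.99$, no unplanted $c_{t,j}$ lies in the cap of its $S_t$. On this event, $w^K=0$ under $P_\emptyset$.

Under $P_t$, on the same event, $\operatorname{dist}(aS_t,\mathcal C_t)\ge r$ and hence $w^{2t+2}=\gamma r/A$. Afterwards $w$ never decreases, and it grows by a factor of at least $1+\gamma/4$ per iteration until it exceeds $W$. Since $1/K\le\gamma\le1$ and $\tau\ge C\log(2K)$,
$$\frac{\gamma r}A(1+\gamma/4)^{K/2}\ge\frac{\gamma^3e^{\tau/20}}{A^2}\ge W.$$
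Thus $w^K\ge W$, and the bit $\mathbf 1[\hat w>W/2]$ satisfies the hypothesis of Lemma 4. Either $U_2>\sqrt N\ge dK\tau$, or $D_2\gtrsim M\log N\gtrsim dK\tau$. ∎

### A.6 Proof of Theorem 5

Set $\epsilon=\big(\delta/(CnZ(1+G^2/L))\big)^2$ and $\eta=1/(2\ln(1/\epsilon))$. The nodes draw $X_0$ from the shared coins.

**Anchors.** At each grid time $j/L$, worker $i$ rounds $\nabla f_i(X_{j/L})$ to a vector $a_i\in\sqrt L\,\mathbb Z^d$ and sends it. The master broadcasts $\sum_ia_i$, so that all nodes know $\bar a=\frac1n\sum_ia_i$. Until the next grid time, the residuals $r_i=\nabla f_i(X_t)-a_i$ satisfy
$$\|r_i\|^2\le R_t:=2L^2\|X_t-X_{j/L}\|^2+Ld.$$
Every node can compute $R_t$ from the path.

**Segments.** Starting from the current point, the nodes use shared Brownian motions $W_1,\dots,W_n$ to propose
$$dX_t=-\bar a\,dt+\sqrt{2/n}\sum_idW_i.$$
The segment ends when the integral of $R_t$ over it reaches $\eta$, or at the next grid time, or at $\mathcal T$. Worker $i$ computes
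$$\Lambda_i=-\frac1{\sqrt{2n}}\int\langle r_i,dW_i\rangle-\frac1{4n}\int\|r_i\|^2dt,$$
rounds it down to a multiple of $\epsilon/n$, and sends it. Let $\tilde\Lambda$ be the sum of the rounded values, and let $\Lambda=\sum_i\Lambda_i$. The master accepts with probability $\min\{1,e^{\tilde\Lambda-1}\}$ and broadcasts its decision. After a rejection, the nodes make a fresh proposal.

**One segment.** Let $\mathsf Q$ be the proposal law. The martingale part of $\Lambda$ has quadratic variation at most $\eta/2$. By Girsanov's theorem, $d\mathsf P=e^\Lambda d\mathsf Q$ is a probability law under which the processes $W_i+\int r_i\,dt/\sqrt{2n}$ are independent Brownian motions. Hence the segment solves (2) under $\mathsf P$.

Under $\mathsf P$, the variable $\Lambda$ is a martingale with the same quadratic variation, plus a term that is at most $\eta/4$. The exponential martingale inequality gives $\mathsf P(\Lambda>1)\le e^{-1/(2\eta)}=\epsilon$. Moreover,
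$$e^{-\epsilon}\,\mathbf 1[\Lambda\le1]\,d\mathsf P\le\min\{e,e^{\tilde\Lambda}\}\,d\mathsf Q\le d\mathsf P.$$
The middle measure has mass at least $1-2\epsilon$, and its normalization is the law of the accepted segment. That law is therefore within $2\epsilon$ of $\mathsf P$ in total variation, and the expected number of proposals is $O(1)$. Since $\mathbb E_{\mathsf Q}|\Lambda_i|\le1$, a segment costs $O(\log(1/\epsilon))$ bits per link in expectation.

**All segments.** The Euler scheme for (2) is (1) with $\zeta=0$ and $\gamma\sigma^2=2d$. Let $\gamma\to0$ in (3). Convergence of the Euler scheme and Fatou's lemma give $\int_0^{\mathcal T}\mathbb E\|\nabla f(X_t)\|^2dt\le2Z$. For $t$ in the $j$th grid interval $I_j$,
$$\mathbb E\|X_t-X_{j/L}\|^2\le\frac2L\int_{I_j}\mathbb E\|\nabla f(X_u)\|^2du+\frac{4d}L.$$
Hence $\mathbb E\int_0^{\mathcal T}R_t\,dt\lesssim Z$, and the true diffusion has $O(Z/\eta)$ segments in expectation. The same estimate over $[0,t]$ gives $\mathbb E\|\nabla f_i(X_t)\|^2\lesssim G^2+LZ^2$. By Jensen's inequality, its anchors cost $O(dL\mathcal T\log(1/\epsilon))$ bits per link.

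Using the strong Markov property, couple the protocol with the diffusion one segment at a time. The coupling fails with probability $O(\epsilon Z/\eta)\le\delta/(2n)$. Up to and including the first failed segment, the expected cost per link is at most $\bar B=O(Z\log^2(1/\epsilon))$.

Finally, abort with a default path if any link reaches $2n\bar B/\delta$ bits. Signalling this changes the cost by a constant factor. By Markov's inequality, an abort occurs before the coupling has failed with probability at most $\delta/2$. The total variation error is thus at most $\delta$, and the expected cost per link is $O(\bar B)$. ∎

*Proof of Corollary 2.* The log-Sobolev inequality implies $\mathrm{KL}(\mathrm{law}(X_t)\|\pi)\le e^{-2\mu t}H_0$ (Bakry et al., 2014). Apply Theorem 5 with $\mathcal T=\mu^{-1}\ln(e+\sqrt{H_0}/\delta)$, and use Pinsker's inequality. ∎
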